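\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{{\it Proof:\quad}}{\hfill$\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\overline{\mathbb{E}}}
\newcommand{\St}{\mathcal{S}_t}

\begin{document}

\title{Multi-Step Inertial Momentum in Federated Learning: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedMIM is a federated learning algorithm whose clients use several past global increments to correct their iterates and their gradient queries. Liu \textit{et al.} derived its non-convex convergence bound from nine lemmas, which treat local gradients, client drift and the aggregated update separately. We give a proof that needs one identity and one estimate. Each round is compared with a minibatch gradient step taken at an auxiliary point. A single error term then accounts for both momenta and for the client drift, and it is bounded by solving one linear inequality. We recover the original theorem, and its Polyak--{\L}ojasiewicz (PL) counterpart, with no larger constants and under weaker step-size conditions. A few more lines remove the bounded-update hypothesis of the original proof when the step size is small enough.
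\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning, a server trains a model by averaging the results of local gradient steps on a sample of clients \cite{fedavg}. When the clients hold different data, their local iterates drift apart. FedMIM, proposed by Liu \textit{et al.} \cite{fedmim}, counters the drift with two weighted sums of past global increments. One is added to every local step, and the other shifts the point where the gradient is queried.

The main theorem of \cite{fedmim} bounds the gradient of a smooth non-convex objective along an auxiliary sequence $u_t$. Its proof passes from the query point to the local iterate, then to the server model, and then to $u_t$. It bounds the local gradients, unrolls a recursion for the drift, and expands the second moment of the aggregated update over pairs of sampled clients. These estimates are then substituted into one another.

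We compare each query point with $u_t$ directly. Every stochastic gradient is written as
\[
 g=\nabla f_i(u_t)+\text{noise}+\text{error}.
\]
The first two terms average to an ordinary minibatch gradient at $u_t$. The error is at most $L$ times the distance from the query point to $u_t$, and that distance has an explicit formula in which earlier errors carry a small total weight. Hence the largest mean-square error of the round is at most a known quantity plus a quarter of itself. No drift recursion is needed. Client sampling is applied only to gradients at the common point $u_t$, where it is the textbook variance of a sample mean.

\textbf{Contribution.}
\begin{itemize}
\item We give a short, self-contained proof of Theorems 4.1 and 4.2 of \cite{fedmim}. It covers any number of inertial steps and partial participation, and each term of our bound is at most the corresponding original term.
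\item We make explicit two conditions that \cite{fedmim} states only in its appendix. One restricts the parameter $\lambda$, and an example shows that the theorem is false without such a restriction.
\item The other condition bounds the aggregated updates. We show that the same proof dispenses with it for small step sizes.
\end{itemize}

\section{Related Work}

We know of no proof of the FedMIM theorem other than the one in \cite{fedmim}. The nearest analyses, and the sources of the tools used here, fall into three groups.

\textbf{Federated momentum.} Xu \textit{et al.} \cite{fedcm} analyze FedCM, the case of one inertial step and no shift of the query point, assuming a bounded global gradient. Cheng \textit{et al.} \cite{cheng} study the same method with full participation and tuned momentum. They track the momentum as a gradient estimator and need no heterogeneity assumption. Kim \textit{et al.} \cite{fedacg} prove convergence without bounded gradients for FedACG, which applies one momentum vector to the initial local model. These results do not cover multi-step momentum.

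\textbf{Auxiliary sequences and biased gradients.} The change of variables that turns a momentum method into a gradient method appears in Ghadimi \textit{et al.} \cite{ghadimi} and Yang \textit{et al.} \cite{yang}. Its federated form is used in \cite{fedcm}, and the multi-step sequence $u_t$ is taken from \cite{fedmim}. Treating the actual query points as perturbations of such a sequence is the approach of Mania \textit{et al.} \cite{mania} and Stich \cite{stich}. Our descent step is the usual one for biased stochastic gradients; see Ajalloeian and Stich \cite{biased}.

\textbf{Client drift.} Karimireddy \textit{et al.} \cite{scaffold} bound the drift by a recursion over local steps, as \cite{fedmim} does. Khaled \textit{et al.} \cite{khaled} instead let the summed drift of local gradient descent appear on both sides of an inequality, and we borrow this device. Morishita \cite{morishita} splits a local displacement without momentum much as we do, and then uses induction. Wang \textit{et al.} \cite{wang} treat FedAvg under weaker noise and heterogeneity assumptions, using virtual trajectories for the inactive clients. The individual tools are therefore known. Our contribution is to apply them to one error measured from $u_t$, which replaces the separate estimates of \cite{fedmim}.

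\section{FedMIM: Setting and Algorithm}

\subsection{Problem Setup}

There are $N$ clients with losses $f_i:\mathbb{R}^d\to\mathbb{R}$. The objective is $f=\frac1N\sum_{i=1}^N f_i$, and $f_*=\inf f$ is finite. The initial point $x_0$ is fixed, and $f_0=f(x_0)$.

\textbf{Notations.} The algorithm runs $T$ rounds of $K$ local steps with learning rate $\eta_l>0$, and we put $\eta=K\eta_l$. In round $t$, the set $\St$ of $S$ active clients is drawn uniformly and independently of the past. We write
\[
 q=\frac{N-S}{S(N-1)}\le\frac1S,\qquad q=0\ \text{ if } S=N.
\]
The index $j$ ranges over $\{0,\dots,J-1\}$. The inertial weights $\alpha_j,\beta_j\ge0$ satisfy $A:=1-\sum_j\alpha_j>0$, and $\rho:=\sum_j\beta_j$. Finally, let
\[
 a_j=\sum_{s=j}^{J-1}\alpha_s,\qquad r_j=\frac KA a_j+\beta_j,\qquad R=\sum_j r_j .
\]

\subsection{FedMIM Algorithm}

Set $\delta_t=0$ for $t\le0$. In round $t=0,\dots,T-1$, each client $i\in\St$ starts from $x^t_{i,0}=x_t$. For $k=0,\dots,K-1$ it computes
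\begin{equation}\label{eq:local}
\begin{aligned}
 y^t_{i,k}&=x^t_{i,k}-\textstyle\sum_j\beta_j\delta_{t-j},\\
 x^t_{i,k+1}&=x^t_{i,k}-\textstyle\sum_j\alpha_j\delta_{t-j}-A\eta_l\,g^t_{i,k},
\end{aligned}
\end{equation}
where $g^t_{i,k}$ is a stochastic gradient of $f_i$ at $y^t_{i,k}$, computed from a fresh sample. The round ends with
\[
 x_{t+1}=\frac1S\sum_{i\in\St}x^t_{i,K},\qquad
 \delta_{t+1}=\frac{x_t-x_{t+1}}{K}.
\]
The mean gradient of the round and the auxiliary point are
\[
 \bar g_t=\frac1{SK}\sum_{i\in\St}\sum_{k<K}g^t_{i,k},\qquad
 u_t=x_t-\frac KA\sum_j a_j\delta_{t-j}.
\]
In particular, $u_0=x_0$.

\section{Convergence Analysis}

We use the four assumptions of \cite{fedmim}. Each is required at every $x\in\mathbb{R}^d$.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:pl}
For some $\mu>0$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.
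\end{assumption}

\begin{assumption}\label{as:noise}
A stochastic gradient of $f_i$ at $x$ has mean $\nabla f_i(x)$ and variance at most $\sigma_l^2$.
\end{assumption}

\begin{assumption}\label{as:diss}
$\frac1N\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$.
\end{assumption}

The main result follows. All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:smooth}, \ref{as:noise} and \ref{as:diss}, suppose that
\begin{equation}\label{eq:cond}
 \eta L\le\tfrac14,\qquad
 0<\lambda\le\tfrac12-B^2\bigl(q\eta L+3A^2\eta^2L^2\bigr),
\end{equation}
and let $C$ be any number with $\E\|\bar g_t\|^2\le C$ for all $t<T$. Then
\begin{equation}\label{eq:main}
 \frac1T\sum_{t=0}^{T}\E\|\nabla f(u_t)\|^2\le\frac{f_0-f_*}{\eta_l\lambda KT}+\Psi,
\end{equation}
where
\begin{equation}\label{eq:psi}
\begin{aligned}
 \Psi=\frac1\lambda\Bigl(&\frac{\eta_lL\sigma_l^2}{S}+q\eta_lKLG^2+3\eta_l^2A^2KL^2\sigma_l^2\\
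 &+3\eta_l^2A^2K^2L^2G^2+\tfrac32\eta_l^2L^2R^2C\Bigr).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
This implies Theorem 4.1 of \cite{fedmim}, which bounds $\min_{t\in[T]}\E\|\nabla f(u_t)\|^2$ by the right side of \eqref{eq:main} with $\Psi$ replaced by
\[
\begin{aligned}
 \Psi_1=\frac1\lambda\Bigl(&\frac{\eta_lL\sigma_l^2}{S}+\frac{4\eta_lKLG^2}{S}+9\eta_l^2A^2KL^2\sigma_l^2\\
 &+72\eta_l^2AK^2L^2G^2+3\eta_l^2L^2K^2VC\Bigr).
\end{aligned}
\]
Here
\[
 V=6(1-A)K^2+\Bigl(1+\frac{27A}{32}\Bigr)\Bigl(\rho^2+\frac{K^2J^2(1-A)^2}{A^2}\Bigr).
\]

\emph{Hypotheses.} That theorem requires $\eta L\le3/16$. Its constant $C$ is introduced in the proof of Lemma 6 of \cite{fedmim}, by assuming $\|\bar g_t\|^2\le C$. Its parameter $\lambda$ is chosen in the final descent estimate so that
\begin{equation}\label{eq:oldlambda}
 0<\lambda<\tfrac12-32\eta LB^2-36A\eta^2L^2B^2 .
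\end{equation}
These conditions imply ours. Section \ref{sec:example} shows that \eqref{eq:oldlambda} cannot simply be omitted.

\emph{Conclusion.} Since $a_j\le1-A$, we have $R\le\rho+KJ(1-A)/A$, and so $R^2\le2V$. Thus $\Psi\le\Psi_1$ term by term. This remains true for the sharper version in the appendix of \cite{fedmim}, which has $V$ in place of $K^2V$. The sum in \eqref{eq:main} has $T+1$ terms, so it bounds the minimum whether $[T]$ is read as $\{0,\dots,T-1\}$ or as $\{1,\dots,T\}$.
\end{remark}

\begin{theorem}\label{thm:pl}
In the setting of Theorem \ref{thm:main}, let Assumption \ref{as:pl} also hold, and let $\eta_l\ge1/(\mu\lambda KT)$. Independently of the run, choose $u^{\rm out}=u_t$, $0\le t<T$, with probability proportional to $(1-\mu\lambda\eta)^{-t}$. Then
\[
 \E\|\nabla f(u^{\rm out})\|^2\le4\mu(f_0-f_*)e^{-\mu\eta_l\lambda KT}+2\Psi .
\]
\end{theorem}

\begin{remark}
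This implies Theorem 4.2 of \cite{fedmim}. The error term there is $2\Psi_1$, and its proof rests on the same descent estimate, and hence the same conditions, as Theorem 4.1.
\end{remark}

A finite $C$ exists for each $T$, but a rate in $T$ needs control of its growth. The next result avoids $C$ altogether. It is not needed for the two theorems above.

\begin{theorem}\label{thm:free}
Under Assumptions \ref{as:smooth}, \ref{as:noise} and \ref{as:diss}, put $\kappa=\eta L+3\eta_l^2L^2R^2$. Suppose that $\eta L\le\frac14$, $\kappa\le\frac12$ and $0<\lambda\le\frac12-B^2(q\kappa+3A^2\eta^2L^2)$. Then \eqref{eq:main} holds with $\Psi$ replaced by
\[
 \Psi'=\frac1\lambda\Bigl[\kappa\Bigl(\frac{\sigma_l^2}{SK}+qG^2\Bigr)
 +3A^2\eta^2L^2\Bigl(G^2+\frac{\sigma_l^2}{K}\Bigr)\Bigr].
\]
\end{theorem}

\begin{remark}
Take $\eta_l=L^{-1}\sqrt{S/(KT)}$ and $\lambda=1/4$, and fix the other parameters. For all large $T$, Theorem \ref{thm:free} applies and gives the bound
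\[
 \frac{4\bigl(L(f_0-f_*)+\sigma_l^2+qSKG^2\bigr)}{\sqrt{SKT}}+\mathcal O\Bigl(\frac1T\Bigr).
\]
This is the $\mathcal O(1/\sqrt{SKT})$ rate when all clients participate, or when $KG^2=\mathcal O(\sigma_l^2)$. The restriction on $K$ comes from client sampling, and the same term is present in $\Psi_1$.
\end{remark}

\section{An Example}\label{sec:example}

The statement of Theorem 4.1 in \cite{fedmim} asks only that $\lambda\in(0,\frac12)$. The following instance shows that a condition involving $B$, such as \eqref{eq:cond} or \eqref{eq:oldlambda}, must be read as part of it.

Take $N=2$, $S=K=1$, exact gradients and no momentum, with
\[
 f_{1,2}(x)=\Bigl(\frac1{20}\pm1\Bigr)\frac{x^2}{2},\qquad x_0=1,\qquad \eta_l=\frac1{10}.
\]
The assumptions hold with $L=21/20$, $G=\sigma_l=0$ and $B^2=401$, and $\eta L<3/16$. Here $u_t=x_t$ and
\[
 \E x_{t+1}^2=\Bigl[\Bigl(\frac{199}{200}\Bigr)^2+\frac1{100}\Bigr]\E x_t^2\ge\E x_t^2 .
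\]
Hence $\E|f'(u_t)|^2\ge1/400$ for all $t$. But $V=0$ and $\Psi_1=0$, so the claimed bound is $1/(4\lambda T)$. It fails once $T>100/\lambda$.

Bounded gradients do not help. Replacing $x^2/2$ by the Huber function with threshold $2^T$ makes the gradients bounded, and changes neither the constants nor the first $T$ rounds.

\section{Conclusion}

At the auxiliary point, a round of FedMIM is a minibatch gradient step with one additional error, and that error is bounded by one linear inequality. This gives the non-convex and PL theorems of \cite{fedmim} without separate estimates of local gradients, drift and aggregated updates. Summing over the rounds before bounding the momentum also removes the bounded-update hypothesis in the non-convex case, for small step sizes.

\appendix

\subsection{Preliminaries}

Besides Cauchy--Schwarz, we use two textbook facts. First, smoothness gives
\begin{equation}\label{eq:smooth}
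 f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\end{equation}
The choice $y=x-\nabla f(x)/L$ yields $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$.

Second, if $v_1,\dots,v_N$ have mean $\bar v$ and variance $s^2=\frac1N\sum_i\|v_i-\bar v\|^2$, then
\begin{equation}\label{eq:sample}
 \E\Bigl\|\frac1S\sum_{i\in\St}v_i-\bar v\Bigr\|^2=qs^2\le\frac qN\sum_{i=1}^N\|v_i\|^2 .
\end{equation}
To see this, expand the square. The centered vectors sum to zero, so two distinct draws have expected inner product $-s^2/(N-1)$.

We abbreviate
\[
\begin{aligned}
 F_t&=\E f(u_t)-f_*, & \gamma_t&=\E\|\nabla f(u_t)\|^2,\\
 H_t&=G^2+B^2\gamma_t, & D_t&=R\textstyle\sum_j r_j\,\E\|\delta_{t-j}\|^2 .
\end{aligned}
\]
Gradients grow at most linearly, so by induction all second moments below are finite.

\subsection{Key Lemmas}

The first lemma is the change of variables from \cite{fedmim}, which we prove for completeness.

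\begin{lemma}\label{lem:u}
We have $u_{t+1}=u_t-\eta\bar g_t$ and
\begin{equation}\label{eq:delta}
 \E\|\delta_{t+1}\|^2\le A\eta_l^2\,\E\|\bar g_t\|^2+\textstyle\sum_j\alpha_j\E\|\delta_{t-j}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $m_t=\sum_j\alpha_j\delta_{t-j}$. Averaging \eqref{eq:local} over $i$ and $k$ gives $\delta_{t+1}=A\eta_l\bar g_t+m_t$. This is a convex combination of $\eta_l\bar g_t$ and the $\delta_{t-j}$, which proves \eqref{eq:delta}. Since $a_0=1-A$ and $a_j-a_{j+1}=\alpha_j$, with $a_J=0$,
\[
\begin{aligned}
 u_{t+1}-u_t&=-K\delta_{t+1}-\tfrac KA\bigl((1-A)\delta_{t+1}-m_t\bigr)\\
 &=-\tfrac KA(\delta_{t+1}-m_t)=-\eta\bar g_t .
\end{aligned}
\]
\end{proof}

Now fix a round $t$ and drop its superscript. Write
\begin{equation}\label{eq:split}
 g_{i,k}=\nabla f_i(u_t)+n_{i,k}+e_{i,k},
\end{equation}
with noise $n_{i,k}=g_{i,k}-\nabla f_i(y_{i,k})$ and error $e_{i,k}=\nabla f_i(y_{i,k})-\nabla f_i(u_t)$. Given $\St$ and the earlier rounds, the $n_{i,k}$, listed client by client, are martingale differences with second moments at most $\sigma_l^2$. They are therefore orthogonal to one another and to functions of $(u_t,\St)$.

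Let $\Ec$ denote expectation with an additional average over $i\in\St$. Since $\St$ is uniform and independent of $u_t$, Assumption \ref{as:diss} gives $\Ec\|\nabla f_i(u_t)\|^2\le H_t$. The only quantity left to estimate is
\[
 \varepsilon_t=\max_{0\le k<K}\Ec\|e_{i,k}\|^2 .
\]

\begin{lemma}\label{lem:error}
If $\eta L\le1/4$, then
\[
 \varepsilon_t\le3L^2D_t+6A^2\eta^2L^2\bigl(H_t+\sigma_l^2/K\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:local}, \eqref{eq:split} and the definition of $u_t$,
\[
\begin{aligned}
 y_{i,k}-u_t={}&\sum_j\Bigl(\frac KAa_j-k\alpha_j-\beta_j\Bigr)\delta_{t-j}\\
 &-A\eta_l\sum_{s<k}\bigl(\nabla f_i(u_t)+n_{i,s}\bigr)-A\eta_l\sum_{s<k}e_{i,s}.
\end{aligned}
\]
Since $0\le k\alpha_j\le\frac KAa_j$, the coefficient of $\delta_{t-j}$ has absolute value at most $r_j$. Under $\Ec$, the three terms thus have second moments at most
\[
 D_t,\qquad A^2\eta^2(H_t+\sigma_l^2/K),\qquad A^2\eta^2\varepsilon_t ,
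\]
by Cauchy--Schwarz for the first and third, and by orthogonality for the second. Now use $\|e_{i,k}\|\le L\|y_{i,k}-u_t\|$ and $\|a+b+c\|^2\le2\|a\|^2+4\|b\|^2+4\|c\|^2$, and maximize over $k$. As $4A^2\eta^2L^2\le1/4$, we get
\[
 \varepsilon_t\le2L^2D_t+4A^2\eta^2L^2(H_t+\sigma_l^2/K)+\tfrac14\varepsilon_t .
\]
Solving for $\varepsilon_t$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\bar e_t$ be the average of the $SK$ errors, and put $h_t=\nabla f(u_t)+\bar e_t$. Then $\E\|\bar e_t\|^2\le\varepsilon_t$. By \eqref{eq:split}, $w_t:=\bar g_t-h_t$ is the sampling error of the gradients $\nabla f_i(u_t)$ plus the average noise. It has mean zero given the earlier rounds, and $\E\|w_t\|^2\le qH_t+\sigma_l^2/(SK)$ by \eqref{eq:sample} and orthogonality. Since $\|\bar g_t\|^2\le2\|h_t\|^2+2\|w_t\|^2$, every $\theta\in[0,\frac12]$ satisfies
\begin{equation}\label{eq:var}
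 \theta\,\E\|\bar g_t\|^2-\E\|h_t\|^2\le2\theta\Bigl(qH_t+\frac{\sigma_l^2}{SK}\Bigr).
\end{equation}

Apply \eqref{eq:smooth} to the step $u_{t+1}=u_t-\eta\bar g_t$, and use
\[
 2\,\E\langle\nabla f(u_t),\bar g_t\rangle=2\,\E\langle\nabla f(u_t),h_t\rangle
 =\gamma_t+\E\|h_t\|^2-\E\|\bar e_t\|^2 .
\]
The result is
\begin{equation}\label{eq:descent}
 \tfrac2\eta(F_{t+1}-F_t)\le-\gamma_t+\varepsilon_t+\eta L\,\E\|\bar g_t\|^2-\E\|h_t\|^2 .
\end{equation}

Induction in \eqref{eq:delta} gives $\E\|\delta_t\|^2\le\eta_l^2C$ for $t\le T$, so $D_t\le\eta_l^2R^2C$. Inserting Lemma \ref{lem:error} and \eqref{eq:var} with $\theta=\eta L$ into \eqref{eq:descent}, we obtain
\[
\begin{aligned}
 \frac{F_{t+1}-F_t}{\eta}\le{}&-\frac{\gamma_t}2+\eta L\Bigl(qH_t+\frac{\sigma_l^2}{SK}\Bigr)\\
 &+3A^2\eta^2L^2\Bigl(H_t+\frac{\sigma_l^2}K\Bigr)+\tfrac32\eta_l^2L^2R^2C .
\end{aligned}
\]
Substitute $H_t=G^2+B^2\gamma_t$. By \eqref{eq:cond} the coefficient of $\gamma_t$ is at most $-\lambda$, and by \eqref{eq:psi} the other terms add up to $\lambda\Psi$. Hence
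\begin{equation}\label{eq:round}
 \lambda\eta\gamma_t\le F_t-F_{t+1}+\lambda\eta\Psi,\qquad 0\le t<T .
\end{equation}
Sum over $t$, add $\lambda\eta\gamma_T\le2\lambda\eta LF_T\le F_T$, and divide by $\lambda\eta T$. This is \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:pl}}

We may assume that $f$ is not constant. Then $\mu\le L$ by the inequality after \eqref{eq:smooth}, so $p:=1-\mu\lambda\eta$ lies in $(0,1)$. We use geometric weights, as in \cite{scaffold,fedmim}. Since $\gamma_t\ge2\mu F_t$, inequality \eqref{eq:round} gives
\[
 \tfrac12\lambda\eta\gamma_t\le pF_t-F_{t+1}+\lambda\eta\Psi .
\]
Multiply by $p^{T-1-t}$ and sum over $t<T$. The terms in $F$ telescope to at most $p^TF_0$. The weights are proportional to $p^{-t}$ and add up to $(1-p^T)/(\mu\lambda\eta)$. Therefore
\[
 \E\|\nabla f(u^{\rm out})\|^2\le\frac{2\mu p^TF_0}{1-p^T}+2\Psi .
\]
The claim follows from $p^T\le e^{-\mu\lambda\eta T}\le e^{-1}<\frac12$. \hfill$\square$

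\subsection{Proof of Theorem \ref{thm:free}}

Sum \eqref{eq:delta} over $t<T$. As $\delta_t=0$ for $t\le0$ and $\sum_j\alpha_j=1-A$, we get $\sum_{t=1}^T\E\|\delta_t\|^2\le\eta_l^2\sum_{t<T}\E\|\bar g_t\|^2$. Hence
\[
 \sum_{t<T}D_t\le\eta_l^2R^2\sum_{t<T}\E\|\bar g_t\|^2 .
\]
Neither Lemma \ref{lem:error} nor \eqref{eq:var} nor \eqref{eq:descent} involves $C$. Sum \eqref{eq:descent} over $t<T$, and insert Lemma \ref{lem:error} and the last bound. The coefficient of $\E\|\bar g_t\|^2$ rises from $\eta L$ to $\kappa$, so \eqref{eq:var} with $\theta=\kappa$ gives
\[
\begin{aligned}
 \frac{F_T-F_0}{\eta}\le\sum_{t<T}\Bigl[&-\frac{\gamma_t}2+\kappa\Bigl(qH_t+\frac{\sigma_l^2}{SK}\Bigr)\\
 &+3A^2\eta^2L^2\Bigl(H_t+\frac{\sigma_l^2}K\Bigr)\Bigr].
\end{aligned}
\]
By the condition on $\lambda$, each bracket is at most $-\lambda\gamma_t+\lambda\Psi'$. Adding $\lambda\eta\gamma_T\le F_T$ as before completes the proof. \hfill$\square$

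\end{document}
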